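# Distributed Adaptive Gaussian Mean Estimation with Unknown Covariance: The Sharp Exponent without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines observes a Gaussian vector in fixed dimension $d\ge2$ and sends $b$ bits. The covariance is unknown, with eigenvalues in $[\sigma_0^2,1]$, and the mean is estimated under Mahalanobis loss. For independent protocols, the ratio of the minimax risk to the risk of the sample mean is shown to be
$$\big(1\vee 2^{-b}\sigma_0^{-(d-1)}\big)^{\min\{1/2,\;2/(d-1)\}}$$
up to a factor $\sigma_0^{-o(1)}$, for essentially all $m$ at which bounded risk is possible. With one bit and condition number $\kappa=\sigma_0^{-2}$, the cost of adaptation is therefore $\kappa^{\min\{(d-1)/4,\,1\}+o(1)}$. With interaction it is bounded.

The optimal quantizers below dimension five come from a new Behrend-type configuration of points and hyperplanes, in which the separation grows quadratically with the distance between the pairs.

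*Keywords and phrases:* Adaptive estimation, communication constraints, condition number, minimal distance problem, minimax lower bound.

## 1. Introduction

The sample mean adapts to the covariance of the data automatically. It is most accurate in the directions where the data vary least, and those directions need not be known. A quantizer that is fixed before any data are seen cannot be aimed in this way.

Cai and Wei (2022) studied this difficulty for a univariate Gaussian mean with unknown standard deviation $\sigma\ge\sigma_0$. They proved that rate-optimal adaptation takes order $m\log(1/\sigma_0)$ bits without interaction and order $m+\log(1/\sigma_0)$ bits with it. The logarithm counts the scales that a quantizer must serve at once.

For vector observations, a small variance has a direction as well as a scale. We ask what it costs not to know that direction. The cost turns out to be a power of $1/\sigma_0$, and we determine the power for every dimension and every message length.

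### 1.1. Distributed estimation framework and protocols

Machine $i$ observes $X_i\in\mathbb R^d$ and sends a transcript $Z_i$ taking at most $2^b$ values. A central machine then computes an estimate $\hat\theta$. Private and shared randomness, independent of the data, are allowed.

- **Independent protocol.** $Z_i$ depends only on $X_i$ and the randomness. The resulting class of estimators is $\mathcal A_{ind}(b)$.
- **Sequential protocol.** $Z_i$ may also depend on $Z_1,\dots,Z_{i-1}$. The resulting class is $\mathcal A_{seq}(b)$.

There are two differences from Cai and Wei (2022). The budget applies to each machine, so one cannot silence some machines to lengthen the messages of others. Also, randomness may be shared, although Proposition 1 removes it at a logarithmic cost.

### 1.2. Main results and contribution

Put
$$\Lambda=1\vee 2^{-b}\sigma_0^{-(d-1)},\qquad \gamma=\frac12\wedge\frac2{d-1}.$$
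Theorem 1 shows that every independent protocol loses a factor of order $\Lambda^\gamma$ against the sample mean. Theorem 3 attains $\Lambda^{\gamma+\eta}$ for every $\eta>0$, up to powers of $\log(1/\sigma_0)$.

Dimension five is critical. For $d\ge5$ and one bit, the lower bound has order $\sigma_0^{-2}$, so nothing improves on an estimator that ignores the shape of the covariance. For $d=2,3,4$ a polynomial improvement is possible.

The main work is to attain the exponent $1/2$ in these dimensions. We construct a union of thin plates that fills an almost constant fraction of space, although a hyperplane running along any one plate misses all the other plates within a fixed horizontal distance. The construction rests on Theorem 2.

### 1.3. Related literature

When the covariance is known, the protocols of Cai and Wei (2024) can be applied along its eigenvectors. One bit per machine then gives the centralized rate for $m\ge C\log(1/\sigma_0)$. The factor found here is thus entirely a cost of adaptation.

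Kumar and Vatedka (2026) study univariate one-bit estimation with unknown variance. Miao (2026) and Lau and Scarlett (2026) show that interaction is unnecessary for univariate means under a known moment bound. As in those two papers, our protocol confines adaptivity to the decoder. The use of random signs to isolate one cell of a query also appears in Lau and Scarlett (2026). Dagan and Feldman (2020) and Acharya et al. (2022) separate interactive from non-interactive protocols in other problems, with gaps that grow with the dimension. Here the dimension is fixed.

Our lower bound follows the Fisher information approach of Barnes, Han and Özgür (2020). It combines the classical $L^2$ smoothing of the Radon transform with an inequality for square roots of the kind used by Glaeser (1963) and Lions and Villani (1995). Our preliminary covariance estimate uses the recursive preconditioning idea of Kamath et al. (2019).

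The closest geometric work concerns the minimal distance problem. It asks for many incident point–line pairs in the unit square, with each point at distance at least $w$ from all the other lines. Cohen, Pohoata and Zakharov (2024) proved that there are at most $w^{-3/2-o(1)}$ such pairs. After constructions by Logunov and Zakharov (2025) and Hunter et al. (2026), Pohoata (2026) attained this exponent using number fields. Separation $w$ alone does not allow the points to be thickened into the plates we need. Theorem 2 keeps the exponent while imposing quadratic separation at all scales. Its proof uses the convexity idea of Behrend (1946) and a first-differing-digit argument as in Ruzsa (1984).

### 1.4. Organization of the paper

Section 2 defines the risk. Section 3 gives the lower bound, the configuration and the estimator. Section 4 compares them with interactive protocols, and Section 5 lists remaining questions. Proofs are in Section 6.

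### 1.5. Notation and definitions

Throughout, $n=d-1\ge1$, $K=2^b\ge2$, $0<\sigma_0\le1/2$ and $J=\lceil\log(1/\sigma_0)\rceil$, where $\log$ has base 2. We write $|u|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma^{-1}u$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$, with or without subscripts, depend only on $d$ and, where it appears, on $\eta\in(0,1)$.

## 2. Problem Formulation

Let $X_1,\dots,X_m$ be i.i.d. $N(\theta,\Sigma)$, with parameters in
$$\mathcal P_{\sigma_0}=\{(\theta,\Sigma):\theta\in[0,1]^d,\ \sigma_0^2I\preceq\Sigma\preceq I\}.$$
The sample mean has Mahalanobis risk $d/m$. The multivariate analogue of Cai and Wei's minimax relative efficiency is therefore
$$R_{ind}(\sigma_0,b,m)=\inf_{\hat\theta\in\mathcal A_{ind}(b)}\ \sup_{\mathcal P_{\sigma_0}}\ \frac md\,\mathbb E\|\hat\theta-\theta\|_\Sigma^2 .$$
Define $R_{seq}$ in the same way. A bounded value means that every linear functional of $\theta$ is estimated at the rate of the sample mean.

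## 3. Optimal Adaptive Estimation under the Independent Protocols

### 3.1. Lower bound analysis

**Theorem 1.** *For all $m,b\ge1$ and $0<\sigma_0\le1/2$,*
$$R_{ind}(\sigma_0,b,m)\ge c\,\Lambda^\gamma .$$

The difficult distributions are thin in one random direction. For a unit vector $v$, let $\Sigma_v=I-(1-\sigma_0^2)vv^\top$.

**Lemma 1.** *Fix a possibly randomized quantizer with $K$ values. Let $\mathcal I(t,v)$ be the Fisher information about $t$ in its output when the input is $N(tv,\Sigma_v)$. If $v$ is uniform on the sphere, then*
$$\mathbb E_v\int_{-1/2}^{1/2}\mathcal I(t,v)\,dt\le C\sigma_0^{-2}\Lambda^{-\gamma}.$$

Theorem 1 immediately gives a necessary message length.

**Corollary 1.** *Bounded relative efficiency under an independent protocol requires $b\ge(d-1)\log(1/\sigma_0)-O(1)$.*

### 3.2. A configuration of points and hyperplanes

A triple $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ represents the point $(x,y)$ and the hyperplane through it with slope $s$.

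**Theorem 2.** *For every $n\ge1$ and $\eta\in(0,1)$ there is $c_0>0$ with the following property. For each $w\in(0,1]$ there is a set $\mathcal F_w\subset[0,\frac12]^n\times[0,\frac12]^n\times\mathbb R$, invariant under integer shifts of $y$, such that:*

*(a) the number $N_w$ of its triples with $0\le y<1$ is finite and at least $c_0w^{-(n+2)/2+\eta}$;*

*(b) any two distinct triples in $\mathcal F_w$ satisfy*
$$|y'-y-s\cdot(x'-x)|\ \ge\ w\vee c_0\big(|x'-x|^2+|s'-s|^2\big).\tag{1}$$

Tangent hyperplanes to a paraboloid give (1) with about $w^{-n/2}$ triples. Theorem 2 provides almost $1/w$ times as many in a bounded region.

**Remark 1.** The exponent in (a) is optimal. Section 6.4 shows that (1) lets each point be thickened into a plate of volume $cw^{(n+2)/2}$, with the plates disjoint.

### 3.3. Optimal estimator under the independent protocols

The construction uses a truncation level $L\ge1$, chosen of order $\sqrt J$ in Section 6.6, and a small constant $c_1$. Let $h=\lfloor(K-1)^{1/n}\rfloor$.

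**Step 1: Generating transcripts.** The following random choices are independent across machines and known to the central machine.

Draw a *type* $(l,\rho)$ uniformly from $\{1,\dots,d\}\times\{1,2,4,\dots,2^{J+1}\}$. Reorder the coordinates so that coordinate $l$ is last. Set
$$w=1\wedge\frac h\rho,\qquad r=\frac{16dL}{\rho w},\qquad a=\frac{c_1\sqrt w}{L}.$$
Each triple $(x,s,y)\in\mathcal F_w$ defines a *plate*
$$\{(\bar x,\bar y):\ \|\bar x-x\|_\infty\le a,\ \ |\bar y-y-s\cdot(\bar x-x)|\le a^2\}.$$
For $\iota\in\mathbb Z^n$, the translates of these plates by $(\iota,0)$ form *column* $\iota$. They carry the *label* $\iota\bmod h\in(\mathbb Z/h\mathbb Z)^n$.

Draw $U$ uniformly from $[0,1)^d$ and $G$ uniformly from $[-2,2]^n$. Move all plates by the map
$$\Phi(p)=rA_G(p+U),\qquad A_G(x,y)=(x,\,y+G\cdot x).$$
Write $z_P$ for the center of a moved plate $P$. Its slope is $s+G$. Give each plate an independent uniform sign $\varepsilon_P$.

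If the observation lies in a plate with sign $+1$, the machine sends the label of that plate. Otherwise it sends $\emptyset$. There are $h^n+1\le K$ possible transcripts.

**Step 2: Answering queries.** A *query* is a pair $(\xi,\vartheta)\in\mathbb R^d\times\mathbb R^d$ with $0<\|\xi\|_\infty\le2^{J+1}$. It asks for an estimate of $e^{\mathrm i\xi\cdot(X-\vartheta)}$. The central machine chooses it after the transcripts have been sent.

The type of the query is $(l,\rho)$, where $l$ is the first index maximizing $|\xi_l|$ and $\rho$ is the least power of two that is at least $1\vee\|\xi\|_\infty$. With coordinate $l$ last, write $\xi=\xi_l(-s^*,1)$, so that $s^*\in[-1,1]^n$. Define the norm
$$[u]_\xi=\|u\|_\infty\vee|\xi\cdot u|.$$

Consider a machine of the same type as the query. Call a plate *aligned* if $\|s+G-s^*\|_\infty\le a$. Call it *active* if it is aligned and $[z_P-\vartheta]_\xi\le L+1$.

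Let $\lambda$ be the probability that a fixed point $p$ lies in an aligned plate $P$, and let $\nu$ be the law of $p-z_P$ given this event. Neither depends on $p$, because $\Phi^{-1}(p)$ is uniform modulo $\mathbb Z^d$ given $G$. Put $\beta=\int e^{-\mathrm i\xi\cdot t}\,\nu(dt)$.

If the types agree and the transcript is the label of an active plate $P$, set
$$W=\frac{2d(J+2)}{\lambda\beta}\,\varepsilon_P\,e^{\mathrm i\xi\cdot(z_P-\vartheta)}.$$
Otherwise set $W=0$.

In general, call a statistic $W$ an *$(L,V)$-answer* if it and the function $F(u)=\mathbb E[W\mid X=\vartheta+u]$ satisfy:

- (A1) $|W|\le V$, $|F|\le2$, and $F(-u)=\overline{F(u)}$ for all $u$;
- (A2) if $[u]_\xi\le L$, then $F(u)=e^{\mathrm i\xi\cdot u}$ and $\mathbb E[|W|^2\mid X=\vartheta+u]\le V$.

**Lemma 2.** *If $c_1$ is small enough, the plates are disjoint and each label belongs to at most one active plate. For every query, $W$ is an $(L,V)$-answer with $V=CJL^{2d}\Lambda^{1/2+\eta}$.*

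**Step 3: Preliminary estimation of $\theta$ and $\Sigma$.** Let $j_0$ be the largest integer with $4^{-j_0}\ge4d$. Start from $\theta_{j_0}=0$ and $S_{j_0}=4^{-j_0}I$. For $j=j_0,\dots,J-1$, use the queries
$$(S_j^{-1/2}t,\ \theta_j),\qquad t\in\{e_l\}_{l\le d}\cup\{e_l+e_{l'}\}_{l<l'},$$
where $e_l$ are the coordinate vectors. Half of the machines are divided equally among all the queries of this step.

For each query, average the answers in groups of size $\lceil C_1V\rceil$, with $C_1$ large. Let $\hat\varphi(t)$ be the median of the group averages, taken separately for real and imaginary parts. Using the principal logarithm, define a vector $\hat\mu$ and a symmetric matrix $\hat\Gamma$ by
$$\hat\mu_l=\operatorname{Im}\ln\hat\varphi(e_l),\qquad t^\top\hat\Gamma t=-2\ln|\hat\varphi(t)|\quad\text{for the above }t.$$
Then update
$$\theta_{j+1}=\theta_j+S_j^{1/2}\hat\mu,\qquad S_{j+1}=S_j^{1/2}\hat\Gamma S_j^{1/2}+4^{-j-1}I.$$

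**Step 4: Final estimation of $\theta$.** This step is a Robbins–Monro iteration. Put $S=S_J$ and $\mu_1=0$. At time $k$, use $d$ new transcripts to answer the queries
$$(S^{-1/2}e_l,\ \theta_J+S^{1/2}\mu_k),\qquad l=1,\dots,d.$$
Let $D_k\in\mathbb R^d$ collect the imaginary parts of the answers. Let $\mu_{k+1}$ be the projection of $\mu_k+4D_k/k$ onto the ball $\{|\mu|\le1/2\}$.

When the transcripts run out, return $\hat\theta=\theta_J+S^{1/2}\mu_{\rm last}$. Return $0$ instead if some operation was undefined or if $|\hat\theta|>\sqrt d+3$.

**Lemma 3.** *Suppose the machines independently provide $(L,V)$-answers, where $V\ge2$, $L\ge C_0\sqrt{\log V}$ and $m\ge C_0J^2V$ for a sufficiently large $C_0$. Then Steps 3 and 4 give*
$$\mathbb E\|\hat\theta-\theta\|_\Sigma^2\le CV/m$$
*for all $\theta\in[0,1]^d$ and $\sigma_0^2I\preceq\Sigma\preceq2I$.*

This completes the estimator for $d\le4$. For $d\ge5$, put $\sigma_*=\frac12\wedge\sigma_0\Lambda^{1/n}$. Each machine first adds independent $N(0,\sigma_*^2I)$ noise to its observation, and the four steps are run with $\sigma_*$ in place of $\sigma_0$.

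**Theorem 3.** *Let $\eta\in(0,1)$ and $V^*=J^{d+1}\Lambda^{\gamma+\eta}$. For all $b\ge1$ and $m\ge CJ^2V^*$, the estimator $\hat\theta\in\mathcal A_{ind}(b)$ satisfies*
$$\sup_{\mathcal P_{\sigma_0}}\mathbb E\|\hat\theta-\theta\|_\Sigma^2\le CV^*/m .$$
*For $d\ge5$ this also holds with $\eta=0$.*

Theorems 1 and 3 together determine the exponent of the sample complexity.

**Corollary 2.** *For $0<\alpha\le1$, the least number $m^*$ of machines for which an independent protocol has worst-case risk at most $\alpha^2$ satisfies*
$$c\,\frac{\Lambda^\gamma}{\alpha^2}\le m^*\le CJ^{d+3}\,\frac{\Lambda^{\gamma+\eta}}{\alpha^2}.$$

**Remark 2.** At $b=\lceil(d-1)\log(1/\sigma_0)\rceil$ the relative efficiency is at most $CJ^{d+1}$ for $m\ge CJ^{d+3}$. At any smaller fixed multiple of $\log(1/\sigma_0)$ it is polynomial in $1/\sigma_0$. In this sense the constant $d-1$ in Corollary 1 is sharp.

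**Proposition 1.** *Let $M=\lceil C\log(m/\sigma_0)\rceil$. If $m\ge CMJ^2V^*$, there is a deterministic independent protocol with worst-case risk at most $CMV^*/m$.*

## 4. Adaptive Estimation under Interactive Protocols

In a sequential protocol each machine can compute the query intended for it, so no plates are needed. For comparison we record the resulting bound, which is the expected analogue of the interactive result of Cai and Wei (2022).

**Proposition 2.** *If $m\ge CJ^2$, then $R_{seq}(\sigma_0,1,m)\le C$.*

**Table 1.** *Minimax relative efficiency with one bit per machine, as $\kappa=\sigma_0^{-2}\to\infty$ with $m$ sufficiently large.*

| Protocol | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Independent | $\kappa^{1/4+o(1)}$ | $\kappa^{1/2+o(1)}$ | $\kappa^{3/4+o(1)}$ | $\kappa^{1+o(1)}$ |
| Sequential | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |

## 5. Discussion

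Our bounds identify the exponent but not the lower-order factors. We have not optimized the powers of $J$. For $d\le4$ we do not know whether $\Lambda^\eta$ can be replaced by a power of $\log\Lambda$, or whether a loss of Behrend type is necessary.

The constants in Theorem 2 deteriorate quickly as $\eta\to0$, so the estimator is not intended for practical use. The dependence on a growing dimension is not addressed here. Estimating $\Sigma$ itself in relative error is a related problem that may have a different critical dimension.

## 6. Proofs

### 6.1. Proof of Theorem 1

Translate the parameter cube so that its center is $0$. Take $\theta=tv$ and $\Sigma=\Sigma_v$, where $v$ is uniform on the sphere and $t$ has density $\varpi(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$.

Given $v$ and the shared randomness, the transcripts are independent, and their probabilities are smooth in $t$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $t$ from below by
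$$\Big(\sum_{i=1}^m\int\mathcal I_i(t,v)\varpi(t)\,dt+\int\frac{\varpi'^2}{\varpi}\Big)^{-1},\qquad\text{where }\int\frac{\varpi'^2}{\varpi}=4\pi^2 .$$
Also $\|\hat\theta-tv\|_{\Sigma_v}^2\ge\sigma_0^{-2}(v\cdot\hat\theta-t)^2$. By Jensen's inequality and Lemma 1, the Bayes risk is at least
$$(Cm\Lambda^{-\gamma}+4\pi^2\sigma_0^2)^{-1}.$$
Since $\Lambda^\gamma\le\sigma_0^{-n\gamma}\le\sigma_0^{-2}$, this is at least $c\Lambda^\gamma/m$. ∎

### 6.2. Proof of Lemma 1

Data processing gives $\mathcal I\le\sigma_0^{-2}$, so assume $\Lambda>1$. In this proof, $r=K^{-1/n}=\sigma_0\Lambda^{1/n}$.

**Reduction to marginals.** Let $q_z(x)$ be the probability of output $z$ on input $x$. Discard outputs with $q_z=0$ almost everywhere. Put $f_z=q_z\phi$, where $\phi$ is the $N(0,I)$ density. Then $\sum_z\|f_z\|_2^2\le\|\phi\|_2^2\le1$.

Let $X\sim N(0,I)$ and $Y=v\cdot X+\tau\zeta$, where $\zeta\sim N(0,1)$ is independent and $\tau^2=\sigma_0^2/(1-\sigma_0^2)\le1/3$. Given $Y=y$, the law of $X$ is $N(tv,\Sigma_v)$ with $t=y/(1+\tau^2)$.

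Let $g_z(y)$ be the joint density of $Y$ and the output $z$. It is a positive Schwartz function, and
$$\hat g_z(\rho)=\hat f_z(\rho v)e^{-\tau^2\rho^2/2}.$$
The sum $g=\sum_zg_z$ is the $N(0,1+\tau^2)$ density, and the ratios $g_z/g$ are the output probabilities at $t$. Differentiating gives
$$\sum_z\frac{g_z'^2}{g_z}=\frac{g'^2}{g}+\frac{g\,\mathcal I(t,v)}{(1+\tau^2)^2}.$$
Therefore
$$\int_{-1/2}^{1/2}\mathcal I(t,v)\,dt\le C\sum_z\int_{-1}^1\frac{g_z'^2}{g_z}.\tag{2}$$

**A pointwise bound.** Define $M_r\psi(y)=\sup_{0<t\le r}\frac1{2t}\int_{y-t}^{y+t}|\psi|$. Taylor's formula and $g_z(y\pm t)\ge0$ give
$$|g_z'|\le g_z/t+2tM_r(g_z'')\qquad(0<t\le r).$$
Taking $t=r\wedge\sqrt{g_z/(2M_r(g_z''))}$ yields
$$g_z'^2/g_z\le4r^{-2}g_z+8M_r(g_z'').\tag{3}$$

**Splitting the frequencies.** Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Put $\chi_r=r^{-1}\chi(\cdot/r)$, and write $g_z''=A_z+B_z$ with $A_z=\chi_r''*g_z$.

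The function $\sup_{|t|\le1}|\chi''(\cdot+t)|$ is integrable, so $\int M_rA_z\le Cr^{-2}\int g_z$. The $L^2$ boundedness of the Hardy–Littlewood maximal operator gives $\int_{-1}^1M_rB_z\le C\|B_z\|_2$. By polar coordinates in $\mathbb R^d$ and Plancherel's theorem,
$$\mathbb E_v\|B_z\|_2^2\le C\,\mathbb E_v\int_{|\rho|\ge1/r}\rho^4e^{-\sigma_0^2\rho^2}|\hat f_z(\rho v)|^2\,d\rho\le C\Omega\|f_z\|_2^2,$$
where $\Omega=\sup_{\rho\ge1/r}\rho^{4-n}e^{-\sigma_0^2\rho^2}$.

Combining these bounds with (2), (3) and Cauchy–Schwarz over $z$,
$$\mathbb E_v\int_{-1/2}^{1/2}\mathcal I(t,v)\,dt\le C\big(r^{-2}+\sqrt{K\Omega}\big).$$
Here $r^{-2}=\sigma_0^{-2}\Lambda^{-2/n}$. If $n\le4$, then $\Omega\le C\sigma_0^{n-4}$ and $\sqrt{K\Omega}\le C\sigma_0^{-2}\Lambda^{-1/2}$. If $n>4$, then $\Omega\le r^{n-4}$ and $\sqrt{K\Omega}\le r^{-2}$. ∎

### 6.3. Proof of Theorem 2

The position $x$ and the slope $s$ will have the same digits in different orders. The digits are grouped into rounds. For each round, one congruence condition on $y$ separates the triples whose digits first differ in that round.

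**Digits.** Choose integers $D,q\ge2$, and set
$$Q=100nD^2q,\qquad H=Q^{D+1}.$$
As $q\to\infty$, the base-$H$ logarithm of $q^{nD/2}H/(40Q^2)$ tends to $(nD/2+D-1)/(D+1)$. We can therefore fix $D$, and then $q$, so that
$$q^{nD/2}\,\frac{H}{40Q^2}\ge H^{(n+2)/2-\eta}.\tag{4}$$
Let $k\ge1$ be the largest integer for which $T=2k+D-1$ satisfies $H^{-T}/4\ge w$. If there is none, then $w$ is bounded below, and $\{(0,0)\}\times\mathbb Z$ works for small $c_0$.

Consider arrays $\omega=(\omega_{ij})_{i,j\in\mathbb Z}$ with entries in $\{0,\dots,q-1\}^n$ that vanish outside the band
$$1\le i\le k,\qquad 0\le j-i<D.$$
There are $q^{nkD}$ such arrays. Define
$$x(\omega)=\sum_{i,j}\omega_{ij}H^{-i}Q^{-(j-i)},\qquad s(\omega)=\sum_{i,j}\omega_{ij}H^{-j}Q^{\,j-i}.$$
Both weights are at most $H^{-i}2^{-(j-i)}$ on the band. Hence all coordinates lie in $[0,4q/H]\subset[0,\frac12]$.

*Round* $\ell$ consists of the entries with $i+j=\ell$, for $2\le\ell\le T$. Write $\omega=\omega^{<\ell}+\omega^{\ge\ell}$ for the split into the rounds before $\ell$ and the rest. Let $\omega^\ell=(\omega_{i,\ell-i})_{i\in\mathbb Z}$. Define two further finitely supported sequences by
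$$u^\ell_i(\omega)=\sum_{e\ge0}\omega_{i,\,\ell-i+e}\,Q^{-e},\qquad v^\ell_i(\omega)=\sum_{e\ge0}\omega_{i+e,\,\ell-i}\,Q^{-e}.$$
A round has at most $D$ entries in the band, so its Euclidean norm is at most $q\sqrt{nD}\le Q/100$. The $e$th summand in either sequence consists of the entries of round $\ell+e$, multiplied by $Q^{-e}$. Thus
$$|u^\ell(\omega)-\omega^\ell|\le0.02,\qquad|v^\ell(\omega)-\omega^\ell|\le0.02.\tag{5}$$

**Claim.** *For any arrays $\omega,\omega'$ and any round $\ell$,*
$$H^\ell\,s(\omega^{\ge\ell})\cdot x(\omega'^{\,\ge\ell})\ \in\ v^\ell(\omega)\cdot u^\ell(\omega')+Q^2\mathbb Z+[-0.01,0.01].\tag{6}$$

*Proof of the claim.* The left side is the sum of the terms
$$(\omega_{ij}\cdot\omega'_{i'j'})\,H^{\ell-j-i'}\,Q^{(j-i)-(j'-i')}$$
over band positions with $i+j\ge\ell$ and $i'+j'\ge\ell$. The displayed exponent of $Q$ has absolute value at most $D-1$. There are three cases.

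- If $j+i'<\ell$, the term is an integer multiple of $HQ^{1-D}=Q^2$.
- If $j+i'=\ell$, then $i=i'+e$ and $j'=\ell-i'+e'$ with $e,e'\ge0$, and the weight is $Q^{-e-e'}$. These terms sum exactly to $v^\ell(\omega)\cdot u^\ell(\omega')$.
- If $j+i'=\ell+t$ with $t\ge1$, the term is at most $nq^2Q^{-2}H^{1-t}$. Since $j\ge\ell/2$ and $i'\ge(\ell-D+1)/2$, there are at most $2Dt$ choices of $(j,i')$. Each allows at most $D^2$ choices of $(i,j')$.

The third case contributes at most
$$2nD^3q^2Q^{-2}\sum_{t\ge1}tH^{1-t}\le4nD^3q^2Q^{-2}<0.01,$$
which proves (6).

**Heights.** Let $Y_\ell(\omega)$ be the set of real $y$ with
$$H^\ell\big(y-s(\omega^{<\ell})\cdot x(\omega)\big)\ \in\ \tfrac12|u^\ell(\omega)|^2+Q^2\mathbb Z+[0,0.05].\tag{7}$$
It is a union of intervals of length $H^{-\ell}/20$, repeated with period $Q^2H^{-\ell}$. The reciprocal of this period is an integer.

Since $H/Q^2\ge80$, each interval of $Y_\ell(\omega)$ contains at least $H/(20Q^2)-2\ge H/(40Q^2)$ whole intervals of $Y_{\ell+1}(\omega)$. The set $Y_2(\omega)$ has $H^2/Q^2$ intervals modulo 1.

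Let $Y(\omega)$ consist of those left endpoints of intervals of $Y_T(\omega)$ that belong to every $Y_\ell(\omega)$, $2\le\ell\le T$. This set is 1-periodic and has at least $(H/(40Q^2))^T$ points modulo 1. Define
$$\mathcal F_w=\{(x(\omega),s(\omega),y):\ \omega\text{ an array},\ y\in Y(\omega)\}.$$

**Separation.** Take distinct pairs $(\omega,y)$ and $(\omega',y')$, with associated triples $(x,s,y)$ and $(x',s',y')$. Put $\Delta=y'-y-s\cdot(x'-x)$.

If $\omega=\omega'$, then $|\Delta|\ge Q^2H^{-T}\ge w$, and (1) holds.

Otherwise let $\ell$ be the first round in which the arrays differ. Since $\omega^{<\ell}=\omega'^{\,<\ell}$,
$$\Delta=\big(y'-s(\omega'^{\,<\ell})\cdot x'\big)-\big(y-s(\omega^{<\ell})\cdot x\big)-s(\omega^{\ge\ell})\cdot\big(x(\omega'^{\,\ge\ell})-x(\omega^{\ge\ell})\big).$$
Write $u=u^\ell(\omega)$, $u'=u^\ell(\omega')$ and $v=v^\ell(\omega)$. By (6) and (7), $H^\ell\Delta$ is within $0.07$, modulo $Q^2$, of
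$$\tfrac12|u'|^2-\tfrac12|u|^2-v\cdot(u'-u)=\tfrac12|u'-v|^2-\tfrac12|u-v|^2.\tag{8}$$
The sequences $\omega^\ell$ and $\omega'^{\,\ell}$ are distinct and have integer entries. So (5) gives $0.96\le|u'-v|\le Q$ and $|u-v|\le0.04$. Hence (8) lies in $[0.46,\,Q^2/2]$, and
$$|\Delta|\ge H^{-\ell}/4\ge w.$$
Every entry in which the arrays differ has $i>(\ell-D)/2$. The bound on the weights therefore gives
$$|x'-x|\vee|s'-s|\le4q\sqrt n\,H^{-(\ell-D)/2}.$$
This proves (1) for $c_0\le(128nq^2H^D)^{-1}$.

**Counting.** Since $\Delta\ne0$, distinct pairs $(\omega,y)$ give distinct triples. By (4) and the maximality of $k$,
$$N_w\ge q^{nD(T-D+1)/2}\Big(\frac H{40Q^2}\Big)^T\ge cH^{T((n+2)/2-\eta)}\ge c\,w^{-(n+2)/2+\eta}.\qquad∎$$

### 6.4. Proof of Lemma 2

**Separation of the plates.** We first work before applying $\Phi$, and use only $a\le c_1\sqrt w$. Let $(x,s,y)$ and $(x',s',y')$ be distinct triples of $\mathcal F_w$, with $\Delta$ as above. Let $(\bar x,\bar y)$ lie in the plate of the second triple, and let $\|\tilde s-s\|_\infty\le a$. Then
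$$\begin{aligned}\bar y-y-\tilde s\cdot(\bar x-x)-\Delta={}&[\bar y-y'-s'\cdot(\bar x-x')]+(s-\tilde s)\cdot(\bar x-x')\\&+(s-\tilde s)\cdot(x'-x)+(s'-s)\cdot(\bar x-x').\end{aligned}$$
By (1), the right side has absolute value at most $da^2+2a\sqrt{n|\Delta|/c_0}$. Since $a^2\le c_1^2|\Delta|$, this is at most $|\Delta|/2$ for small $c_1$. Thus
$$|\bar y-y-\tilde s\cdot(\bar x-x)|\ge w/2.\tag{9}$$
Taking $\tilde s=s$ shows that the plates in one column are disjoint. Different columns are disjoint once $a\le1/8$.

**Isolation of an active plate.** From now on, condition on the machine and the query having the same type. For $u=(u',u_d)\in\mathbb R^n\times\mathbb R$,
$$|u_d-s^*\cdot u'|\le d\,[u]_\xi/\rho.\tag{10}$$
For $\rho>1$ this follows from $|\xi_l|>\rho/2$. For $\rho=1$ it follows from $\|s^*\|_\infty\le1$.

Let $P$ be active. We show that no other plate with the same label contains a point $p$ with $[p-\vartheta]_\xi\le L+1$. Such a point would satisfy $[p-z_P]_\xi\le4L$.

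If the two columns differ, then $rh\ge16dL$ gives
$$\|p-z_P\|_\infty\ge r(h-\tfrac12-a)\ge\tfrac38rh>4L.$$
If the columns agree, apply (9) with $\tilde s=s^*-G$, which is allowed because $P$ is aligned. For $u=p-z_P$ it gives $|u_d-s^*\cdot u'|\ge rw/2$. But (10) bounds this quantity by $4dL/\rho=rw/4$. Both cases are impossible.

In particular, each label belongs to at most one active plate.

**The quantities $\lambda$ and $\beta$.** Before the map $\Phi$, a plate has volume $2a^2(2a)^n$. It is aligned with probability $(a/2)^n$. Hence
$$\lambda=2N_wa^{2d}\ge cL^{-2d}w^{n/2+\eta}\ge cL^{-2d}\Lambda^{-1/2-\eta}.\tag{11}$$
The last step uses $h\ge K^{1/n}/4$ and $\rho\le4/\sigma_0$, which give $w^{-n}\le16^n\Lambda$.

The law $\nu$ is a mixture of uniform laws on centered aligned plates, so it is symmetric. A point $t=(t',t_d)$ of its support has $\|t'\|_\infty\le ra$ and $|t_d-s^*\cdot t'|\le dra^2$. Since $\rho w\ge1$,
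$$\|t\|_\infty\le2dra\le32d^2c_1,\qquad|\xi\cdot t|\le\rho\,dra^2\le16d^2c_1^2.$$
For small $c_1$ we have $[t]_\xi\le1$. Thus $\beta$ is real and $\beta\ge\cos1>1/2$.

**Moments of $W$.** Average first over the signs. If $X$ lies in an active plate $P$, the signs contribute the factor $\mathbb E[2\varepsilon_P\mathbb 1\{\varepsilon_P=1\}]=1$. If $X$ lies in no active plate, the transcript is independent of the signs of the active plates, and the average is zero.

Averaging next over $U$, $G$ and the type gives
$$F=\beta^{-1}\psi*\nu,\qquad\psi(u)=e^{\mathrm i\xi\cdot u}\,\mathbb 1\{[u]_\xi\le L+1\}.$$
The statements about $F$ in (A1) and (A2) follow from the symmetry and support of $\nu$.

We always have $|W|\le4d(J+2)/\lambda$. Suppose $[X-\vartheta]_\xi\le L$. By isolation, $W\ne0$ requires that the types agree and that $X$ lie in an active plate. This has probability at most $\lambda/(d(J+2))$. Therefore
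$$\mathbb E[|W|^2\mid X]\le16d(J+2)/\lambda,$$
and (11) completes the proof. ∎

### 6.5. Proof of Lemma 3

Each query is determined by earlier machines, so we may condition on it. Put $\Sigma_j=\Sigma+4^{-j}I$. Call $(\theta_j,S_j)$ *good* if
$$\tfrac12\Sigma_j\preceq S_j\preceq2\Sigma_j,\qquad\|\theta_j-\theta\|_{S_j}\le\tfrac12.$$
The initial pair is good. A query formed from a good pair has $|\xi|\le2^{j+1}$, so it is admissible.

Fix a small $\epsilon>0$ depending only on $d$. For such a query, let $u\sim N(u_0,\Sigma)$ with $\|u_0\|_{S_j}\le1$. The coordinates of $u$, and $\xi\cdot u$, have bounded means and variances. For large $C_0$ it follows that
$$\mathbb P([u]_\xi>L)\le Ce^{-cL^2}\le\epsilon/V.\tag{12}$$
Applying this to $u=X-\vartheta$ and using (A1) and (A2),
$$\big|\mathbb EW-\mathbb Ee^{\mathrm i\xi\cdot(X-\vartheta)}\big|\le3\epsilon,\qquad\mathbb E|W|^2\le2V.\tag{13}$$

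**Analysis of Step 3.** Suppose $(\theta_j,S_j)$ is good. Then $S_j^{-1/2}(X-\theta_j)\sim N(\mu,\Gamma)$ with $|\mu|\le1/2$ and $\Gamma\preceq2I$. At each $t$ used, its characteristic function
$$\varphi(t)=\exp(\mathrm it\cdot\mu-t^\top\Gamma t/2)$$
has modulus at least $e^{-2}$ and argument in $(-1,1)$.

By (13) and Chebyshev's inequality, each group average is within $4\epsilon$ of $\varphi(t)$ with probability at least $3/4$, provided $C_1$ is large. By Hoeffding's inequality, all the medians at this stage have error at most $8\epsilon$, except with probability $Ce^{-cm/(JV)}$.

On that event, $|\hat\mu-\mu|+\|\hat\Gamma-\Gamma\|_{op}\le C\epsilon$. Now
$$S_{j+1}-\Sigma_{j+1}=S_j^{1/2}(\hat\Gamma-\Gamma)S_j^{1/2},\qquad S_j\preceq8\Sigma_{j+1}.$$
For small $\epsilon$ this gives the matrix condition at stage $j+1$. It follows that $S_j\preceq16S_{j+1}$, so
$$\|\theta_{j+1}-\theta\|_{S_{j+1}}\le4|\hat\mu-\mu|\le1/2.$$

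Thus all the pairs are good, except with probability
$$CJe^{-cm/(JV)}\le\sigma_0^2V/m,\tag{14}$$
where we used $m/(JV)\ge C_0J$. The loss never exceeds $C\sigma_0^{-2}$, so the exceptional event contributes at most $CV/m$ to the risk.

**Analysis of Step 4.** Suppose all the pairs are good. Then $\frac12\Sigma\preceq S\preceq4\Sigma$, so $\Gamma=S^{-1/2}\Sigma S^{-1/2}$ has eigenvalues in $[\frac14,2]$.

Put $\mu=S^{-1/2}(\theta-\theta_J)$ and $g_k=\mu-\mu_k$. Then $|g_k|\le1$. In particular $|\hat\theta-\theta|\le\sqrt8$, and the rule that returns $0$ is not triggered.

Fix the $l$th query at time $k$, with its function $F$, and let $\zeta\sim N(0,I)$. Define
$$E(u)=\operatorname{Im}F(S^{1/2}u)-\sin u_l,\qquad\Psi(g)=\mathbb E\,E(g+\Gamma^{1/2}\zeta).$$
Given the past, the $l$th coordinate of $D_k$ has mean
$$e^{-\Gamma_{ll}/2}\sin g_{k,l}+\Psi(g_k).$$
By (A1), $E$ is odd, so $\Psi(0)=0$. Moreover $|E|\le3$, and $E(u)=0$ when $[S^{1/2}u]_\xi\le L$. By (12) and Cauchy–Schwarz, for $|g|\le1$,
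$$|\nabla\Psi(g)|=\big|\Gamma^{-1/2}\,\mathbb E[\zeta\,E(g+\Gamma^{1/2}\zeta)]\big|\le6\sqrt\epsilon.$$
Since $e^{-1}\sin1>0.3$, for small $\epsilon$ we obtain
$$\mathbb E[D_k\cdot g_k\mid\text{past}]\ge(0.3-6\sqrt{d\epsilon})|g_k|^2\ge|g_k|^2/4.$$

Projection onto a ball containing $\mu$ does not increase the distance to $\mu$. Together with (13), this gives
$$\mathbb E|g_{k+1}|^2\le(1-2/k)\,\mathbb E|g_k|^2+32dV/k^2.$$
Induction yields $\mathbb E|g_k|^2\le64dV/k$. The last index satisfies $k\ge cm$, and the loss is $g_k^\top\Gamma^{-1}g_k\le4|g_k|^2$. ∎

### 6.6. Proof of Theorem 3

In Lemma 2 we have $\log V\le CJ+2d\log L$. So $L=C_2\sqrt J$ meets the condition of Lemma 3 when $C_2$ is large. Then $V=CJ^{d+1}\Lambda^{1/2+\eta}$, which proves the theorem for $d\le4$.

For $d\ge5$, the noisy observations have covariance $\Sigma^*=\Sigma+\sigma_*^2I$, and
$$\sigma_*^2I\preceq\Sigma^*\preceq2I,\qquad\Sigma^*\preceq2\Lambda^{2/n}\Sigma.$$
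Replacing $\sigma_0$ by $\sigma_*$ does not increase $J$, and it replaces $\Lambda$ by a number at most $2^n$. Lemmas 2 and 3, applied with $\eta=1/2$, give
$$\mathbb E\|\hat\theta-\theta\|_{\Sigma^*}^2\le CJ^{d+1}/m\qquad\text{for }m\ge CJ^{d+3}.$$
Passing to $\|\cdot\|_\Sigma^2$ costs a factor of at most $2\Lambda^{2/n}=2\Lambda^\gamma$. ∎

### 6.7. Proof of Proposition 1

We fix the randomness by the argument of Newman (1991). Run $M$ independent copies of the estimator, each on $m_1=\lfloor m/M\rfloor$ machines. Associate with each copy the ellipsoid
$$\{\vartheta:\|\vartheta-\hat\theta\|_S^2\le CV/m_1\},$$
or the empty set if that copy is undefined.

By (14), Lemma 3 and Markov's inequality, with probability at least $3/4$ this ellipsoid contains $\theta$ and all its points have loss at most $CMV^*/m$. For $d\ge5$ we use here the comparison of $\Sigma^*$ with $\Sigma$ from Section 6.6.

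Return a point of $[0,1]^d$ that lies in more than half of the ellipsoids, or $0$ if there is none. Two majorities intersect, so by Hoeffding's inequality the loss exceeds $CMV^*/m$ with probability at most $e^{-M/8}$.

The risk of any estimator with values in $[0,1]^d$ is Lipschitz on $\mathcal P_{\sigma_0}$ with constant $(m/\sigma_0)^C$. This follows by differentiating the loss and the Gaussian likelihood. It therefore suffices to control the risk on a net $\mathcal N$ of size $(m/\sigma_0)^{C}$.

For some value of all the protocol's randomness, the conditional failure probabilities summed over $\mathcal N$ are at most
$$|\mathcal N|e^{-M/8}\le\sigma_0^2/m.$$
Fix that value. The loss is at most $d\sigma_0^{-2}$, so failure adds at most $d/m$ to the risk. ∎

### 6.8. Proof of Proposition 2

Each machine computes its query $(\xi,\vartheta)$ from the earlier transcripts. A shared fair coin selects either $\cos(\xi\cdot(X-\vartheta))$ or $\sin(\xi\cdot(X-\vartheta))$. The machine sends a random sign $Z$ with the selected mean.

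Put $W=2Z$ in the first case and $W=2\mathrm iZ$ in the second. This is an $(L,4)$-answer for every $L$, so Lemma 3 applies. ∎
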